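# Sufficiency of Plan-Time Statistics for Decentralized POMDPs by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a decentralized POMDP depends on the decisions made at earlier stages. Oliehoek showed that this past joint policy can be replaced by a probability distribution without changing the value of any individual history. This paper gives a four-sentence proof of that theorem for finite models with a finite horizon. Substituting the statistic of a past policy into the equations for statistics yields the definition of the optimal value function. As in the original proof, both sets of equations must break ties in the same way, and an example shows that this condition cannot be dropped. The same substitution gives complete proofs for deterministic policies, without communication or with communication delayed by $k\ge1$ steps. In those two settings the statements concern histories of positive probability.

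## 1 Introduction

Agents that share a reward but not their observations are commonly modeled by a decentralized partially observable Markov decision process (Dec-POMDP) [Bernstein *et al.*, 2002]. Their plan can be built stage by stage, but the best decision rule for one stage depends on the rules chosen before it. The optimal value function of Oliehoek *et al.* [2008] therefore takes the whole past joint policy as an argument.

Oliehoek [2013] showed that a distribution over histories can take the place of this argument. His theorem equates two recursively defined functions at each joint history separately. He proves it by backward induction, sketches a variant for deterministic policies, and states a variant for delayed communication without proof. Other arguments use linearity [Dibangoye *et al.*, 2016; Cunha *et al.*, 2023] or a reduction to a POMDP [Nayyar *et al.*, 2013; Oliehoek and Amato, 2014]. They address the optimal value averaged over histories, which is a weaker statement.

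This paper proves all three theorems, history by history, with one substitution. We evaluate the equations for statistics at the statistic of a past policy, and they turn into the equations that define the optimal value function. For the main theorem, the only probabilistic fact needed is the chain rule. Throughout, the model and horizon are finite and both sets of equations use the same tie-breaking rule. The two deterministic variants are stated where their conditional probabilities exist, that is, on histories of positive probability.

The theorems are Oliehoek's, and checking a candidate against a defining recursion is a standard technique. Our contribution is to observe that nothing else is required. Since the original proof is already elementary, the gain is one of economy.

Section 2 fixes notation. Section 3 proves the main theorem and its deterministic variant, and Section 4 treats delayed communication. Section 5 compares the argument with earlier ones, Section 6 mentions what remains, and Section 7 concludes. Theorems are numbered as in [Oliehoek, 2013].

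## 2 Background

### 2.1 Dec-POMDPs

**Definition 1** (Dec-POMDP). A *Dec-POMDP* has finitely many agents, finite sets of states $s$, joint actions $a$ and joint observations $o$, a reward $R(s,a)$, a finite horizon $h$, and an initial state distribution $b_0$. Its dynamics are given by the matrices $M_{a,o}(s,s')=\Pr(s',o\mid s,a)$.

At stage $t$, the joint action-observation history (AOH) is $\theta=(a_0,o_1,\dots,a_{t-1},o_t)$ and the joint observation history (OH) is $\vec o=(o_1,\dots,o_t)$. Under a *joint decision rule* $\delta$, each agent independently draws an action from a distribution that depends on its own part of $\theta$. We write $\delta(a\mid\theta)$ for the product of these distributions. A rule is *deterministic* if each agent's action is a function of its own part of $\vec o$, and we then write $a=\delta(\vec o)$. A *past joint policy* is a sequence $\varphi=(\delta_0,\dots,\delta_{t-1})$. Juxtaposition, as in $\varphi\delta$ or $\theta ao$, denotes concatenation.

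Distributions over states are row vectors, and $|u|$ is the sum of the entries of $u$. Let $M_\theta=M_{a_0,o_1}\cdots M_{a_{t-1},o_t}$. Starting from a distribution $b$, the belief after $\theta$ is

$$b^\theta=bM_\theta\,/\,|bM_\theta|. \tag{2.1}$$

We consider only AOHs for which this belief is defined, and we drop terms with coefficient zero from all sums. This restriction involves the model alone, so it retains AOHs that a given policy never produces.

Put $R(b,a)=\sum_s b(s)R(s,a)$ and $\Pr(o\mid b,a)=|bM_{a,o}|$. For $\theta'=\theta ao$, put

$$R(\theta,\delta)=\sum_{a}\delta(a\mid\theta)\,R(b_0^\theta,a),\qquad \Pr(\theta'\mid\theta,\delta)=\delta(a\mid\theta)\Pr(o\mid b_0^\theta,a). \tag{2.2}$$

The probabilities of histories obey the chain rule

$$\Pr(\theta'\mid b_0,\varphi\delta)=\Pr(\theta\mid b_0,\varphi)\,\Pr(\theta'\mid\theta,\delta). \tag{2.3}$$

### 2.2 Optimal Value Functions

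The optimal value function $Q$ and the optimal decision rules $d$ are defined by the *policy equations* [Oliehoek *et al.*, 2008; Oliehoek, 2013]:

$$Q_t(\varphi,\theta,\delta)=R(\theta,\delta)+\sum_{\theta'}\Pr(\theta'\mid\theta,\delta)\,Q_{t+1}\big(\varphi\delta,\theta',d_{t+1}(\varphi\delta)\big), \tag{2.4}$$

$$d_t(\varphi)=\arg\max_\delta\sum_\theta\Pr(\theta\mid b_0,\varphi)\,Q_t(\varphi,\theta,\delta). \tag{2.5}$$

The dependence of $Q$ and $d$ on $b_0$ is suppressed. Here and in every later recursion, the continuation term is absent at $t=h-1$. To make $\arg\max$ single-valued, we fix for each stage a *tie-breaking rule* that picks one element from the set of maximizers, based on that set alone.

These equations are a recursive definition. They specify $Q_{h-1},d_{h-1},Q_{h-2},d_{h-2},\dots$ in turn, so any functions that satisfy them are $Q$ and $d$. The following background result shows that the definition is sound and explains the word "optimal".

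**Theorem 1** (cf. [Oliehoek *et al.*, 2008]). *The maxima in (2.5) exist. However ties are broken, the sum in (2.5) is the largest expected reward over stages $t,\dots,h-1$ of any joint policy that starts with $\varphi\delta$. After a deterministic past, nothing is lost by restricting all maximizations to deterministic rules.*

*Proof.* See the appendix. □

The substitution arguments below use only the definition (2.4), (2.5), and not this optimality property.

## 3 Sufficient Plan-Time Statistics

### 3.1 Statistics for General Policies

**Definition 2.** The *statistic* of a past joint policy $\varphi$, stochastic or not, is $\sigma^\varphi(\theta)=\Pr(\theta\mid b_0,\varphi)$.

For any distribution $\sigma$ over the joint AOHs of stage $t$, the *statistic equations* of Oliehoek [2013] are

$$\sigma'(\theta')=\sigma(\theta)\Pr(\theta'\mid\theta,\delta)\qquad(\theta'=\theta ao), \tag{3.1}$$

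$$\hat Q_t(\sigma,\theta,\delta)=R(\theta,\delta)+\sum_{\theta'}\Pr(\theta'\mid\theta,\delta)\,\hat Q_{t+1}\big(\sigma',\theta',\hat d_{t+1}(\sigma')\big), \tag{3.2}$$

$$\hat d_t(\sigma)=\arg\max_\delta\sum_\theta\sigma(\theta)\,\hat Q_t(\sigma,\theta,\delta). \tag{3.3}$$

These maxima also exist (see the appendix).

**Theorem 2.** *Let (2.5) and (3.3) use the same tie-breaking rule. Then for all $b_0$, $t$, $\varphi$, $\theta$ and $\delta$, including AOHs $\theta$ that $\varphi$ never produces,*

$$Q_t(\varphi,\theta,\delta)=\hat Q_t(\sigma^\varphi,\theta,\delta)\qquad\text{and}\qquad d_t(\varphi)=\hat d_t(\sigma^\varphi).$$

*Proof.* Put $\sigma=\sigma^\varphi$ in (3.1)–(3.3). The weight $\sigma(\theta)$ becomes $\Pr(\theta\mid b_0,\varphi)$, and by the chain rule (2.3), $\sigma'$ becomes $\sigma^{\varphi\delta}$. Equations (3.2) and (3.3) are now (2.4) and (2.5), written for the functions $(\varphi,\theta,\delta)\mapsto\hat Q_t(\sigma^\varphi,\theta,\delta)$ and $\varphi\mapsto\hat d_t(\sigma^\varphi)$. These functions thus satisfy the definition of $Q$ and $d$. □

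**Corollary 1.** *At $\sigma=\sigma^\varphi$, the sums in (2.5) and (3.3) are equal for every $\delta$. The statistic equations therefore give the optimal values and optimal decision rules.*

*Proof.* Average the first identity of Theorem 2 over $\theta$ with the weights $\sigma^\varphi(\theta)$. □

### 3.2 Deterministic Policies

From here on, except in Section 3.3 and the appendix, all decision rules are deterministic, including those that are maximized over. Let $\varphi[\vec o]$ be the joint AOH obtained by inserting into $\vec o$ the actions that $\varphi$ prescribes.

**Definition 3.** The *statistic* of a state distribution $b$ and a deterministic $\varphi$ is $\sigma^{b,\varphi}(s,\vec o)=\Pr(s,\vec o\mid b,\varphi)$, where $s$ is the current state.

For any distribution $\sigma$ over states and joint OHs, write $\sigma_{\vec o}$ for the row vector $\sigma(\cdot,\vec o)$. A matrix product sums over the intermediate states, so

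$$\sigma^{b,\varphi}_{\vec o}=bM_{\varphi[\vec o]}. \tag{3.4}$$

Let $a=\delta(\vec o)$. When $|\sigma_{\vec o}|>0$, let $\beta=\sigma_{\vec o}/|\sigma_{\vec o}|$. The statistic equations, which no longer mention $b_0$, are

$$\sigma'_{\vec o o}=\sigma_{\vec o}\,M_{a,o}, \tag{3.5}$$

$$\hat Q_t(\sigma,\vec o,\delta)=R(\beta,a)+\sum_o\Pr(o\mid\beta,a)\,\hat Q_{t+1}\big(\sigma',\vec o o,\hat d_{t+1}(\sigma')\big), \tag{3.6}$$

$$\hat d_t(\sigma)=\arg\max_\delta\sum_{\vec o}|\sigma_{\vec o}|\,\hat Q_t(\sigma,\vec o,\delta). \tag{3.7}$$

Equation (3.6) is imposed only when $|\sigma_{\vec o}|>0$, since $\beta$ is otherwise undefined. At a history of positive probability, the nonzero terms of (2.4) and (3.6) again refer to histories of positive probability. Both recursions thus remain definitions when restricted to such histories.

**Theorem 3.** *Let (2.5) and (3.7) range over deterministic rules and use the same tie-breaking rule. For all $b_0$ and $t$, all deterministic $\varphi$ and $\delta$, and all $\vec o$ with $\Pr(\vec o\mid b_0,\varphi)>0$,*

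$$Q_t(\varphi,\varphi[\vec o],\delta)=\hat Q_t(\sigma^{b_0,\varphi},\vec o,\delta)\qquad\text{and}\qquad d_t(\varphi)=\hat d_t(\sigma^{b_0,\varphi}).$$

*Proof.* Put $\sigma=\sigma^{b_0,\varphi}$ and $\theta=\varphi[\vec o]$, so that $\sigma_{\vec o}=b_0M_\theta$ by (3.4). The sum of this vector is $\Pr(\theta\mid b_0,\varphi)$, and its normalization $\beta$ is $b_0^\theta$. Its product with $M_{a,o}$ is $b_0M_{\theta ao}$, where $\theta ao=(\varphi\delta)[\vec oo]$, so $\sigma'=\sigma^{b_0,\varphi\delta}$. Equations (3.6) and (3.7) are now (2.4) and (2.5) on the histories of positive probability, and these define $Q$ and $d$ there. □

### 3.3 Ties

The original proof equates two $\arg\max$ expressions, and so tacitly assumes a common tie-breaking rule. Some such assumption is necessary.

Take $h=3$ and a state that is uniform on $\{0,1\}$ and never changes. Agent 1 observes the state and has a single action. Agent 2 observes nothing and guesses the state at each stage, earning 1 for a correct guess. At stage 2 every rule is a maximizer. If (2.5) picks "always guess 0" and (3.3) picks "always guess 1", then $Q_1$ and $\hat Q_1$ differ by 1 at every history.

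Two statements survive under arbitrary tie-breaking. First, the averaged values in Corollary 1 are unaffected, as the appendix shows. Second, if (2.5) and (3.3) ask only for *some* maximizer, the first three sentences of the proof of Theorem 2 still turn every solution of the statistic equations into a solution of the policy equations. This transfer of solutions needs no last stage, so it also holds for the discounted infinite-horizon versions of the equations.

## 4 Delayed Communication

Suppose now that every observation reaches all agents after $k\ge1$ stages.

**Delayed Communication Value Functions.** We recall the definition used by Oliehoek [2013], which comes from [Oliehoek *et al.*, 2008]. At a stage $t\ge k$, the agents share a belief $b$ about the state at stage $t-k$. They also know the length-$k$ joint policy $\varphi$ followed since that stage. A decision rule $\delta$ acts on the last $k$ joint observations $\vec o$, with each agent using its own part. For $t<k$ we have $b=b_0$, the symbols $\varphi$ and $\vec o$ cover the whole past, and the equations are (2.4) and (2.5).

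For $t\ge k$, write $\vec o=z\vec w$, where $z$ is the joint observation that becomes public next. Let $a_0$ be the first joint action of $\varphi$. The next pair $(b',\varphi')$ consists of the belief $b'=b^{a_0z}$ and the length-$k$ policy $\varphi'$ that $\varphi\delta$ follows after $z$. Thus, for all $\vec v$ of length $k-1$ and all $o$,

$$(\varphi\delta)[z\vec vo]=a_0\,z\;\varphi'[\vec vo]. \tag{4.1}$$

With $\theta=\varphi[\vec o]$ and $a=\delta(\vec o)$, the optimal value function is defined, for $\Pr(\vec o\mid b,\varphi)>0$, by

$$Q_t(b,\varphi,\vec o,\delta)=R(b^\theta,a)+\sum_o\Pr(o\mid b^\theta,a)\,Q_{t+1}\big(b',\varphi',\vec wo,d_{t+1}(b',\varphi')\big), \tag{4.2}$$

$$d_t(b,\varphi)=\arg\max_\delta\sum_{\vec o}\Pr(\vec o\mid b,\varphi)\,Q_t(b,\varphi,\vec o,\delta). \tag{4.3}$$

**Sufficient Statistics.** The statistic is again $\sigma^{b,\varphi}$, and the statistic equations are again (3.5)–(3.7), with one change for $t\ge k$. In (3.6), the next history is $\vec wo$, and the next statistic is the distribution

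$$\sigma'_{\vec vo}\;\propto\;\sigma_{z\vec v}\,M_{\delta(z\vec v),o}, \tag{4.4}$$

where $z$ is held fixed and the normalization is over the state, $\vec v$ and $o$.

**Theorem 4.** *Let $k\ge1$, and let both sets of equations range over deterministic rules and use the same tie-breaking rule. For all $t$, $b$, $\varphi$ and $\delta$ as above, and all $\vec o$ with $\Pr(\vec o\mid b,\varphi)>0$,*

$$Q_t(b,\varphi,\vec o,\delta)=\hat Q_t(\sigma^{b,\varphi},\vec o,\delta)\qquad\text{and}\qquad d_t(b,\varphi)=\hat d_t(\sigma^{b,\varphi}).$$

*Proof.* Put $\sigma=\sigma^{b,\varphi}$. As in the proof of Theorem 3, (3.4) gives $|\sigma_{\vec o}|=\Pr(\vec o\mid b,\varphi)$ and $\beta=b^\theta$, and for $t<k$ it gives $\sigma'=\sigma^{b,\varphi\delta}$. For $t\ge k$, (3.4) and (4.1) give

$$\sigma_{z\vec v}\,M_{\delta(z\vec v),o}=bM_{a_0,z}\,M_{\varphi'[\vec vo]}=|bM_{a_0,z}|\;\sigma^{b',\varphi'}_{\vec vo}.$$

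The scalar factor is positive and independent of $\vec v$ and $o$, so $\sigma'=\sigma^{b',\varphi'}$. The same identity shows that the nonzero terms of (4.2) refer to histories of positive probability. The statistic equations have therefore become the equations that define $Q$ and $d$. □

## 5 Comparison with Earlier Proofs

**Backward induction.** The closest proof is that of Oliehoek [2013]. It has a base case, an induction hypothesis, and a step with two subclaims: the statistic is updated correctly, and the two optimal rules coincide. We keep only the first subclaim, which is the chain rule. The rest follows from the fact that a recursion defines one function, which is presupposed as soon as $Q$ is written down. Unfolding that fact into an explicit induction would give back Oliehoek's argument. For Theorem 3, the single formula (3.4) replaces his separate derivations of the history probabilities and the beliefs, and one more line yields Theorem 4. Subramanian *et al.* [2022] prove a general theorem on information states, also by backward induction.

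**Linearity.** The expected reward of a fixed continuation policy is a linear function of the statistic, so its optimum depends only on the statistic. Arguments of this kind appear in [Dibangoye *et al.*, 2016; Cunha *et al.*, 2023] and, for zero-sum games, in [Escudie *et al.*, 2026, Lemma A.1]. For the averaged optimal value alone, this is about as short as our proof, and we claim no improvement there. It also yields convexity, which substitution does not. To reach Theorem 2 by this route, however, one must still show three things: that both recursions compute this optimum, that they select the same rules, and that the values of individual histories then agree. Section 3.3 shows that equal averages do not suffice. Substitution needs none of these steps.

**Reduction to a POMDP.** Nayyar *et al.* [2013] and Oliehoek and Amato [2014] construct a centralized model whose belief is the statistic, and then appeal to POMDP theory. This again concerns averaged values, and it relies on a sufficiency theorem for beliefs. Planning over such distributions goes back to Witsenhausen [1973]. For delayed sharing, statistics of both kinds in Section 4 appear in [Nayyar *et al.*, 2011].

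**Sources of the technique.** Replacing an induction by the uniqueness of a recursively defined function is a familiar device; see, e.g., [Hutton, 1999]. The map $\varphi\mapsto\sigma^\varphi$ plays the role of an MDP homomorphism [Ravindran, 2004]. The matrices $M_{a,o}$ are the usual observable operators [Jaeger, 2000].

## 6 Future Work

The substitution never uses that $\arg\max$ maximizes, only that both recursions select a rule from the same objective in the same way. A fixed max-min selection would serve equally well, which is the setting of [Wiggers *et al.*, 2016, Lemma 2]. Other solution concepts could be examined similarly. Oliehoek [2013] also discusses, without stating a theorem, statistics for policies with bounded memory. We have not treated these.

## 7 Conclusions

For finite Dec-POMDPs with a finite horizon and a common tie-breaking rule, the sufficiency of plan-time statistics follows from a substitution. At the statistic of a past policy, the statistic equations are the definition of the optimal value function. This holds for stochastic policies at every history with a defined belief. It holds for deterministic policies, with or without delayed communication, at every history of positive probability.

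## A Appendix

### Proof of Theorem 1

This is the usual principle of optimality, included for completeness. We prove it together with its counterpart for (3.1)–(3.3).

For a sequence $\psi$ of rules for stages $t,\dots,h-1$, let $V^\psi(\theta)$ be the expected reward of following $\psi$ from $\theta$. The empty sequence has value 0, and

$$V^{\delta\psi}(\theta)=R(\theta,\delta)+\sum_{\theta'}\Pr(\theta'\mid\theta,\delta)\,V^\psi(\theta').$$

Put $J(\sigma,\psi)=\sum_\theta\sigma(\theta)V^\psi(\theta)$ and $r(\sigma,\delta)=\sum_\theta\sigma(\theta)R(\theta,\delta)$. With $\sigma'$ as in (3.1),

$$J(\sigma,\delta\psi)=r(\sigma,\delta)+J(\sigma',\psi).$$

The function $J(\sigma,\cdot)$ is a polynomial in the action probabilities. These range over a compact set, so it attains its maximum.

Let $W_t(\sigma,\delta)$ be the sum in (3.3). We claim that

$$W_t(\sigma,\delta)=\max_\psi J(\sigma,\delta\psi), \tag{A.1}$$

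which also shows that the maximum in (3.3) exists. At $t=h-1$ both sides equal $r(\sigma,\delta)$. If (A.1) holds at stage $t+1$, then averaging (3.2) gives

$$W_t(\sigma,\delta)=r(\sigma,\delta)+\max_{\delta'}W_{t+1}(\sigma',\delta')=r(\sigma,\delta)+\max_\psi J(\sigma',\psi)=\max_\psi J(\sigma,\delta\psi).$$

This holds however ties are broken. The same computation applies to (2.4), with $\sigma^\varphi$ and $\sigma^{\varphi\delta}$ in place of $\sigma$ and $\sigma'$. It shows that the sum in (2.5) equals $\max_\psi J(\sigma^\varphi,\delta\psi)$, and $J(\sigma^\varphi,\delta\psi)$ is the expected reward of $\varphi\delta\psi$ from stage $t$ on.

If the maximizations are restricted to deterministic rules, the same induction gives the maximum over deterministic $\psi$. After a deterministic past, this equals the unrestricted maximum. Indeed, a trajectory visits each individual AOH at most once, so $J$ is affine in each agent's action distribution at each of its AOHs separately. These distributions can therefore be replaced by point masses, one at a time, without decreasing $J$. An agent's own past actions are then determined by its observations, so the resulting rules can be written as functions of its OH. □
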